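# Lipschitz Targets in Sequential Treatment Allocation and the Cost of Learning a Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ subjects are assigned one at a time to $K$ treatments, which are ranked by a functional of their outcome distributions. Kock, Preinerstorfer and Veliyev showed that regret of order $\sqrt{Kn}$ is attainable if the functional is Lipschitz in the supremum metric. We study how far this condition can be relaxed by changing the metric. Take any dominated model and any bounded metric with polynomially bounded entropy. If the whole distribution has minimax estimation rate $m^{-\alpha}$, $0<\alpha<1$, then for $n\ge K$ the hardest Lipschitz functional has minimax regret $K^\alpha n^{1-\alpha}$, up to a factor of order $\log^2(en/K)$. Neither convexity nor a link between the metric and the likelihood is needed. The lower bound rests on a general reduction of estimation to composite testing. For densities on $[0,1]$ lying between two constants, and bounded integral probability metrics, we locate the boundary of the square-root rate exactly: all Lipschitz functionals admit that rate if and only if the Brownian bridge has finite expected norm.

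## 1 Introduction

A policy maker who compares treatments by welfare, inequality or poverty has to learn a nonlinear characteristic of each outcome distribution while assigning subjects. Kock, Preinerstorfer and Veliyev (2022), henceforth KPV, developed a minimax theory for this problem. Their central assumption is that the target functional is Lipschitz in the supremum distance between cumulative distribution functions (cdfs). Under it, their F-aMOSS policy has regret of order $\sqrt{Kn}$. They also show that the order $\sqrt n$ is unavoidable once the model contains a line segment on which the target varies.

The rate thus leaves no room for improvement, but the assumption might. A larger metric makes more functionals Lipschitz. Cassel et al. (2023) allow seminorms in which the empirical distribution concentrates, Prashanth and Bhat (2022) use the Wasserstein distance, and Tran-Thanh and Yu (2014) start from a given estimator of the target. These articles provide sufficient conditions.

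Like KPV, the first two control the error in the target by the error in the *entire distribution*. This looks wasteful, since a policy needs only one number per treatment and may be designed for the target at hand. Could all Lipschitz targets be much easier than the distribution itself? Under domination and a mild entropy bound, we show that they cannot.

Our *first contribution* is a lower bound for arbitrary models and metrics satisfying these two conditions. If the distribution has minimax estimation rate $m^{-\alpha}$, $0<\alpha<1$, then the hardest Lipschitz target has regret $K^\alpha n^{1-\alpha}$ up to a squared logarithm (Corollary 4.3). In particular, a metric can replace the supremum metric in KPV's result only if the distribution is estimable in it at rate $m^{-1/2}\log^2m$. Otherwise the square-root rate fails for a generic Lipschitz target (Theorem 4.4).

The main step is Theorem 3.1. If any two separated subsets of the model can be tested against each other, then the distribution can be estimated. The loss is a factor of order $J$ in accuracy and $J\log J$ in sample size, where $J$ is the *iterated* logarithm of a covering number.

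Our *second contribution* removes all logarithms at the square-root rate, for KPV's class of densities between two constants and for bounded integral probability metrics. The smallest constant in front of $\sqrt{Kn}$ that serves all 1-Lipschitz targets is comparable to the expected norm of the Brownian bridge (Theorem 5.1). This admits norms in which the empirical cdf is infinitely far from the truth.

The closest earlier lower bounds treat a particular functional in a particular model. Lepski et al. (1999) show that the $L_1$ norm of a smooth signal is almost as hard to estimate as the signal. Liang (2019) and Niles-Weed and Rigollet (2022) prove analogous results for Hölder integral probability metrics and Wasserstein distances. For general Boolean classes, Gollakota et al. (2023) relate testable learning to Rademacher complexity, with a quadratic gap in sample size.

Estimators were built from tests by Le Cam (1973) and Birgé (1983), at a cost given by the metric entropy itself. Donoho and Liu (1991) did so for a single real functional. We know of no earlier comparison of the present kind for general models and metrics.

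Proofs are collected in the appendices.

## 2 Setting and assumptions

Let $\mathscr D$ be a set of distributions on a measurable space. Treatment $i\in\{1,\dots,K\}$, $K\ge2$, has an unknown outcome distribution $F^i\in\mathscr D$. A policy $\pi$ assigns subject $t$ to a treatment $\pi_t$ and observes a fresh draw from $F^{\pi_t}$. The assignment may depend on the past, on the horizon $n$, and on external randomization.

For a target $\mathsf T:\mathscr D\to\mathbb R$, the regret and the minimax regret are
$$
R_n(\pi)=\sum_{t=1}^n\Big[\max_i\mathsf T(F^i)-\mathsf T(F^{\pi_t})\Big],\qquad
R^*_{n,K}(\mathsf T)=\inf_\pi\sup_{F^1,\dots,F^K\in\mathscr D}\mathbb E R_n(\pi).
$$
The policy may be tailored to $\mathsf T$. The following assumption is maintained throughout.

**Assumption 2.1.** The model $\mathscr D$ is dominated by a $\sigma$-finite measure, and $d$ is a bounded pseudometric on $\mathscr D$.

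We write $\mathrm{Lip}(C)$ for the set of targets with $|\mathsf T(F)-\mathsf T(G)|\le C\,d(F,G)$ for all $F,G\in\mathscr D$. The union $\mathrm{Lip}$ of these sets is a Banach space, normed by $\sup|\mathsf T|$ plus the best Lipschitz constant.

**Remark 2.2 (Relation to KPV).** Assumption 2.2 of KPV takes $d$ to be the supremum metric and lets $G$ range over all cdfs on the outcome interval. Regret depends only on the values of $\mathsf T$ on $\mathscr D$, and a real Lipschitz function extends with the same constant. The two formulations therefore give the same minimax problems.

Let $N(\varepsilon)$ be the least number of closed $\varepsilon$-balls with centres in $\mathscr D$ that cover $\mathscr D$. Some results use the following condition.

**Assumption 2.3.** There are $a_0,p>0$ with $\log N(\varepsilon)\le a_0\varepsilon^{-p}$ for all $\varepsilon\in(0,1]$.

### 2.1 Further notation

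An *estimator* $\tilde F$ is a possibly randomized rule with finitely many values in $\mathscr D$. The minimax *estimation radius* for $m$ i.i.d. observations is
$$
\rho_m=\inf\Big\{\rho>0:\ \text{some }\tilde F\text{ has }\sup_{F\in\mathscr D}\mathbb P_F\big(d(\tilde F,F)>\rho\big)\le\tfrac14\Big\}.
$$

Call two finite non-empty sets $A,B\subseteq\mathscr D$ *$m$-confusable* if there are priors $\Pi_0$ on $A$ and $\Pi_1$ on $B$ with
$$
\mathrm{TV}\Big(\int F^{\otimes m}\,d\Pi_0(F),\ \int F^{\otimes m}\,d\Pi_1(F)\Big)\le\tfrac14 .
$$
Write $d(A,B)$ for the smallest distance between their elements. The *testing radius* is
$$
\tau_m=\sup\{d(A,B):A,B\text{ are }m\text{-confusable}\}.
$$

## 3 Estimation from composite tests

An estimator yields a test, so $\tau_m\le2\rho_m$. Our first result is a converse. For an integer $J\ge2$, put
$$
\ell(J)=(J+3)\lceil32\log(32J)\rceil .
$$

**Theorem 3.1.** *Let $m\in\mathbb N$, $\varepsilon>0$ and $J\ge2$ satisfy $\tau_m\le\varepsilon$ and $N(\varepsilon)\le2^{2^J}$. Then*
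$$
\rho_{\ell(J)m}\le5J\varepsilon .
$$

A tournament among the points of a net would multiply the sample size by $\log N(\varepsilon)$. In nonparametric models this is a power of $1/\varepsilon$ and destroys the rate.

Our proof first shrinks the net. One block of observations reduces a list of candidates to roughly the square root of its size, at an additive cost of $\varepsilon$ in accuracy. The new list consists of the candidates with large posterior probability and a sparse random subset of the old list. If this list missed the truth too often, the random subset could not be tested against the distributions far from it. After $J$ rounds a tournament is cheap.

The use of a random subset goes back to soft covering (Wyner, 1975). The iteration is in the spirit of the spread lemma of Alweiss et al. (2021) and its Bayesian proof by Mossel et al. (2022).

**Remark 3.2 (Packings do not suffice).** When $\rho_m$ is witnessed by a separated set, as in Fano's method, one can look for a confusable pair by splitting that set at random. In general no such witness exists. Take a $\beta$-Hölder ball of densities on $[0,1]$ with $\beta<1/4$, and let $d(F,G)=|\int f^2-\int g^2|$. An $\varepsilon$-separated set has $O(1/\varepsilon)$ members, at Hellinger distances of order at least $\varepsilon$. Its members can be identified from $O(\varepsilon^{-2}\log(1/\varepsilon))$ observations. Yet the minimax rate is no faster than $m^{-4\beta/(4\beta+1)}$ (Birgé and Massart, 1995).

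## 4 Regret bounds for general models and metrics

Theorem 3.1 converts any lower bound for estimating the distribution into a regret lower bound, regardless of how the former was proved.

**Theorem 4.1.** *Let $K\ge2$, $n\in\mathbb N$ and $m=\lceil3n/(2K)\rceil$. Suppose that $\varepsilon>0$ and $J\ge2$ satisfy $N(\varepsilon)\le2^{2^J}$ and $\rho_{\ell(J)m}>5J\varepsilon$. Then there is a finite set $A\subseteq\mathscr D$ such that $\mathsf T=C\,d(\cdot,A)\in\mathrm{Lip}(C)$ satisfies*
$$
R^*_{n,K}(\mathsf T)\ge C\varepsilon n/48 .
$$

We next give a corresponding upper bound. Suppose that, for some $a>0$ and $\alpha\in(0,1)$,
$$
\operatorname{diam}(\mathscr D)\le a\quad\text{and}\quad\rho_m\le a\,m^{-\alpha}\ \text{ for all }m. \tag{1}
$$
For $\mathsf T\in\mathrm{Lip}(C)$, Appendix B.2 constructs real-valued estimates $\hat{\mathsf T}_k$ from $k$ observations such that
$$
\sup_{F\in\mathscr D}\mathbb E_F|\hat{\mathsf T}_k-\mathsf T(F)|^q\le c_q\,(Ca\,k^{-\alpha})^q\quad\text{for every }q\ge1. \tag{2}
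$$
Let $\hat{\mathsf T}_{i,k}$ be this estimate computed from the first $k$ outcomes of treatment $i$.

> **Policy 1.** Put $m=n/K$, $\beta=(1+\alpha)/2$ and $b_k=Ca\,m^{-\alpha}(m/k)^\beta$.
>
> For $t\le K$, assign treatment $t$.
>
> For $t>K$, let $k_i$ be the largest power of two not exceeding the number of outcomes observed for treatment $i$. Assign the smallest $i$ that maximizes $\hat{\mathsf T}_{i,k_i}+b_{k_i}$.

**Theorem 4.2.** *Under (1), for every $\mathsf T\in\mathrm{Lip}(C)$ and all $n$ and $K$, Policy 1 has maximal expected regret at most $c_\alpha Ca\,K^\alpha n^{1-\alpha}$, where $c_\alpha$ depends only on $\alpha$.*

This direction uses familiar ideas: the scale $n/K$ from MOSS (Audibert and Bubeck, 2009) and medians of group estimates (Bubeck et al., 2013). Together, the two theorems determine the exponents of $n$ and $K$.

**Corollary 4.3.** *Suppose that Assumption 2.3 holds and that $\rho_m\asymp m^{-\alpha}$ for some $\alpha\in(0,1)$. There are $c,c'>0$, depending only on $(\mathscr D,d)$, such that for all $n\ge K\ge2$,*
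$$
c\,C\,\frac{K^\alpha n^{1-\alpha}}{\log^2(en/K)}\ \le\ \sup_{\mathsf T\in\mathrm{Lip}(C)}R^*_{n,K}(\mathsf T)\ \le\ c'\,C\,K^\alpha n^{1-\alpha}.
$$

The target in the lower bound may vary with $n$ and $K$. The next result concerns fixed targets and needs no regularity of $\rho_m$.

**Theorem 4.4.** *Suppose that Assumption 2.3 holds, and fix $K\ge2$ and $\alpha\in(0,1)$. If $\rho_m$ is not $O(m^{-\alpha}\log^2m)$, then every $\mathsf T$ outside a meagre subset of $\mathrm{Lip}$ satisfies*
$$
\limsup_{n\to\infty}n^{\alpha-1}R^*_{n,K}(\mathsf T)=\infty .
$$

Taking $\alpha=1/2$ shows how far KPV's assumption can be relaxed in these models. Root-$m$ estimability of the distribution in $d$ is sufficient for all Lipschitz targets to have square-root regret. Up to a squared logarithm, it is also necessary.

## 5 Bounded densities and the square-root rate

Fix $0\le r<1<s<\infty$ and put $\lambda=\min(1-r,s-1)$. Let $\mathscr D=\mathscr C_r^s([0,1])$ be the class from Appendix D.1 of KPV. It consists of the continuous cdfs on $[0,1]$ whose right derivative exists and lies in $[r,s]$ on $(0,1)$.

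For a countable set $\mathcal G=-\mathcal G\subseteq L^2[0,1]$ and a standard Brownian bridge $\mathbb B$, define
$$
d(F,G)=\sup_{g\in\mathcal G}\int g\,d(F-G),\qquad
\Gamma=\mathbb E\sup_{g\in\mathcal G}\int g\,d\mathbb B\in[0,\infty].
$$
We require $d$ to be bounded on $\mathscr D$, but impose no entropy condition.

**Theorem 5.1.** *There are universal constants $c,c'>0$ for which the following hold.*

1. *If $\Gamma<\infty$, then $R^*_{n,K}(\mathsf T)\le c'\sqrt s\,C\,\Gamma\sqrt{Kn}$ for every $\mathsf T\in\mathrm{Lip}(C)$ and all $n,K$.*
2. *If $0<\Gamma_0<\Gamma$, then $\sup_{\mathsf T\in\mathrm{Lip}(C)}R^*_{n,K}(\mathsf T)\ge c\lambda\,C\,\Gamma_0\sqrt{Kn}$ whenever $n/K$ is sufficiently large.*
3. *If $\Gamma=\infty$ and $K\ge2$ is fixed, then $\limsup_nR^*_{n,K}(\mathsf T)/\sqrt n=\infty$ for every $\mathsf T$ outside a meagre subset of $\mathrm{Lip}$.*

The lower bound again uses a random subset. To avoid a logarithmic loss, we thin all levels of a generic chaining tree at once. Hypercontractivity shows that the sample cannot detect the thinning. Part 1 is related to Bartl and Mendelson (2025), who obtain uniform estimation errors governed by a Gaussian supremum under moment conditions.

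In the following examples we use that an almost surely finite Gaussian supremum has finite expectation.

**Example 5.2 (Moduli of continuity).** For $\kappa\ge0$ and $H=F-G$, let
$$
d(F,G)=\sup_{x<y}\frac{|H(y)-H(x)|}{\sqrt{y-x}\,\log^\kappa\!\big(e/(y-x)\big)} .
$$
Here $\mathcal G$ consists of scaled indicators of rational intervals. By Lévy's modulus of continuity theorem, $\Gamma<\infty$ if and only if $\kappa\ge1/2$. Hence $\kappa=1/2$ is the exact threshold for all Lipschitz targets to have square-root regret. An empirical cdf has jumps, so it is infinitely far from $\mathscr D$ in each of these metrics.

**Example 5.3 (Variation norms).** For $p\ge1$, let $d(F,G)$ be the supremum of $(\sum_j|H(x_j)-H(x_{j-1})|^p)^{1/p}$ over finite partitions of $[0,1]$. By duality, $\mathcal G$ can be taken to be a countable set of step functions. Brownian paths have finite $p$-variation exactly when $p>2$ (cf. Taylor, 1972). On $\mathscr C_r^s([0,1])$, the $p$-variation norm can therefore replace the supremum norm exactly when $p>2$.

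## 6 Conclusion

In dominated models with polynomially bounded entropy, a Lipschitz condition alone guarantees no better regret exponent than estimation of the whole distribution. A better exponent for a specific target must use further properties of that target.

For densities between two constants and bounded integral probability metrics, the Brownian bridge marks the exact boundary of the square-root rate. We do not know whether the dependence on $J$ in Theorem 3.1 can be removed in general.

# Appendices

A *test of $A$ against $B$ with errors at most $\eta$* is a $[0,1]$-valued statistic $\varphi$ with $\mathbb E_F\varphi\le\eta$ on $A$ and $\mathbb E_F(1-\varphi)\le\eta$ on $B$. If either set is empty, a constant test has errors zero. The distance to the empty set is $\infty$.

If $F$ is drawn from a prior and $X$ is a sample from $F$, a *replica* $F'$ is a conditionally independent draw from the posterior given $X$. Thus $(F',X)$ and $(F,X)$ have the same law.

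In bandit arguments, each treatment has its own i.i.d. sequence of outcomes, revealed in order as the treatment is assigned. This leaves the law of the history unchanged (Lattimore and Szepesvári, 2020, Section 4.6). We write $S_i$ for the total number of assignments to treatment $i$.

## A Auxiliary results

We use three known facts.

**(F1) Minimax theorem.** In a dominated experiment with finitely many actions and bounded loss, some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors. Indeed, the rules form a convex weak\*-compact set on which each risk is affine and continuous, so Sion's theorem applies. Likewise, for finite $A,B$, the maximum over tests of $\min_B\mathbb E_F\varphi-\max_A\mathbb E_F\varphi$ is the least total variation distance between a mixture over $A$ and a mixture over $B$.

**(F2) Majorizing measures** (Talagrand, 2014, Chapter 2). Put $N_j=2^{2^j}$. A refining sequence of partitions $(\mathcal A_j)_{j\ge0}$ of a finite set $V\subset\mathbb R^M$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_j|\le N_j$. With $A_j(v)$ the cell containing $v$ and $\zeta$ a standard Gaussian vector, let
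$$
\gamma_2(V)=\inf_{\text{admissible}}\max_{v\in V}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(v),\qquad
w(V)=\mathbb E\max_{v\in V}\langle\zeta,v\rangle .
$$
Then $L^{-1}\gamma_2(V)\le w(V)\le L\gamma_2(V)$ for a universal $L\ge1$.

We also use the resulting comparison theorem. Let $(Z_g)$ be a centred process indexed by a countable subset of a Hilbert space, with $\mathbb P(|Z_g-Z_{g'}|>a\|g-g'\|\sqrt u)\le4e^{-u}$ for all $u>0$. Then $\mathbb E\sup_gZ_g$ is at most a universal multiple of $a$ times the expected supremum of the isonormal Gaussian process on that subset.

**(F3) Bonami's inequality** (O'Donnell, 2014, Chapter 9). Give $\{-1,1\}^M$ the uniform measure. A real function $u$ on it with Fourier coefficients $\hat u(U)$ satisfies $\sum_U\delta^{|U|}\hat u(U)^2\le\|u\|_{1+\delta}^2$ for $\delta\in[0,1]$.

**Lemma A.1.** *If finite sets $A,B$ are not $m$-confusable, then $km$ observations admit a test of $A$ against $B$ with errors at most $e^{-k/32}$.*

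*Proof.* By (F1), some test on $m$ observations has $\min_B\mathbb E_F\varphi-\max_A\mathbb E_F\varphi\ge1/4$. Average it over $k$ independent blocks and threshold at the middle of this gap. Hoeffding's inequality bounds both errors by $e^{-2k/64}$. ∎

**Lemma A.2.** *Let $A,B$ be $m$-confusable, where $m\ge3n/(2K)$. If $\min_B\mathsf T-\max_A\mathsf T\ge\Delta>0$, then $R^*_{n,K}(\mathsf T)\ge\Delta n/48$.*

*Proof.* Fix a policy and put $k=\lfloor3n/(2K)\rfloor$. Draw $F^1,\dots,F^K$ independently from $\Pi_0$. Some $i$ has $\mathbb ES_i\le n/K$, so Markov's inequality gives $\mathbb P(S_i\le k)\ge1/3$.

The event $\{S_i\le k\}$ depends on the outcomes of treatment $i$ only through the first $k$ of them. If $F^i$ is instead drawn from $\Pi_1$, this event therefore has probability at least $1/3-1/4=1/12$. On it, at least $n-k\ge n/4$ subjects each contribute at least $\Delta$ to the regret. ∎

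**Lemma A.3 (Shrinking a list).** *Let $F$ have a prior on a finite set $\Theta\subseteq\mathscr D$, and let $Y$ be a sample from $F$. Suppose that any two subsets of $\Theta$ at distance greater than $\varepsilon$ can be tested from $Y$ with errors at most $\eta>0$. Let $\mathcal L\subseteq\mathscr D$ be finite and $R\ge0$. Then there is a list $\mathcal L'\subseteq\mathcal L$, computed from $Y$ and independent randomization, with*
$$
\mathbb E|\mathcal L'|\le\frac2\eta\sqrt{|\mathcal L|}
\qquad\text{and}\qquad
\mathbb P\big(d(F,\mathcal L)\le R,\ d(F,\mathcal L')>R+\varepsilon\big)\le3\eta .
$$

*Proof.* If $|\mathcal L|\le\eta^{-2}$, take $\mathcal L'=\mathcal L$. Otherwise put
$$
p=\frac1{\eta\sqrt{|\mathcal L|}}<1,\qquad\theta=\frac\eta{\sqrt{|\mathcal L|}} .
$$
If $d(F,\mathcal L)\le R$, let $V=V(F)$ be a fixed element of $\mathcal L$ within distance $R$ of $F$. Otherwise let $V$ be a symbol outside $\mathcal L$. For $v\in\mathcal L$ put $w_v=\mathbb P(V=v\mid Y)$. Call $v$ *heavy* if $w_v>\theta$, and *light* otherwise.

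Let $\mathcal S$ contain each element of $\mathcal L$ with probability $p$, independently of each other and of $(F,Y)$. Define $\mathcal L'$ as $\mathcal S$ together with the heavy elements. Then $\mathbb E|\mathcal L'|\le p|\mathcal L|+1/\theta$, which is the first claim.

The sets
$$
A_{\mathcal S}=\{G\in\Theta:V(G)\in\mathcal S\},\qquad
B_{\mathcal S}=\{G\in\Theta:d(G,\mathcal S)>R+\varepsilon\}
$$
are at distance greater than $\varepsilon$. Let $\varphi=\varphi_{\mathcal S}(Y)$ test the first against the second with errors at most $\eta$.

On the event in the second claim, $V$ is a light element and $F\in B_{\mathcal S}$. The probability of that event is thus at most
$$
\mathbb E\big[(1-\varphi)\mathbf 1\{F\in B_{\mathcal S}\}\big]+\mathbb E\big[\varphi\,\mathbf 1\{V\text{ is light}\}\big]\le\eta+\mathbb E[\varphi W],
$$
where $W=\sum_{v\text{ light}}w_v$.

Put $\hat W=p^{-1}\sum_{v\in\mathcal S,\ v\text{ light}}w_v$. Given $Y$, it has mean $W$ and variance at most $p^{-1}\sum_{v\text{ light}}w_v^2\le\theta/p=\eta^2$. Hence $\mathbb E|\hat W-W|\le\eta$.

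Finally, $\hat W\le p^{-1}\mathbb P(V\in\mathcal S\mid Y,\mathcal S)$, so
$$
\mathbb E[\varphi\hat W]\le p^{-1}\,\mathbb E\big[\varphi\,\mathbf 1\{F\in A_{\mathcal S}\}\big]\le p^{-1}\eta\,\mathbb P(V\in\mathcal S)\le\eta .
$$
Thus $\mathbb E[\varphi W]\le2\eta$, which proves the second claim. ∎

**Lemma A.4.** *Fix $K\ge2$ and $\alpha\in(0,1)$. If $R^*_{n,K}(\mathsf T)=O(n^{1-\alpha})$ for every $\mathsf T$ in a non-meagre subset of $\mathrm{Lip}$, then $\tau_m=O(m^{-\alpha})$.*

*Proof.* Define $p_m(\mathsf T)=\sup\mathbb E|\mathsf T(F)-\mathsf T(F')|$. The supremum is over finitely supported priors, and $F'$ is a replica given $m$ observations $X$. Each $p_m$ is a continuous seminorm on $\mathrm{Lip}$.

Suppose that $R^*_{n,K}(\mathsf T)\le an^{1-\alpha}$ for all $n$. By Lemma A.2, finite sets whose $\mathsf T$-values are separated by a gap $\Delta$ are not $n$-confusable when $n>(48a/\Delta)^{1/\alpha}$. Since $\mathsf T$ is bounded, so is $\Delta$. Lemma A.1 then gives tests on $m$ observations with errors at most
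$$
\eta(\Delta)=2\exp(-cm\Delta^{1/\alpha}),
$$
where $c>0$ does not depend on $m$, $\Delta$ or the sets.

For such sets $A,B$, such a test $\varphi$, and any prior $\Pi$,
$$
\mathbb P(F\in A,F'\in B)\le\mathbb E\big[\Pi(A\mid X)\varphi+\Pi(B\mid X)(1-\varphi)\big]\le\eta(\Delta)\big(\Pi(A)+\Pi(B)\big).
$$
Split the support of $\Pi$ into bins according to $\lfloor\mathsf T/\Delta\rfloor$. If $2\Delta\le|\mathsf T(F)-\mathsf T(F')|<4\Delta$, the bin indices differ by $2$, $3$ or $4$. Summing over these pairs of bins bounds the probability of this event by $12\eta(\Delta)$. With $\Delta_j=2^jm^{-\alpha}$ we obtain
$$
p_m(\mathsf T)\le2m^{-\alpha}+48\sum_{j\ge0}\Delta_j\,\eta(\Delta_j)=O(m^{-\alpha}).
$$

The seminorms $m^\alpha p_m$ are thus pointwise bounded on a non-meagre set. By the Banach–Steinhaus theorem, they are uniformly bounded on bounded subsets of $\mathrm{Lip}$.

Now let $A,B$ be $m$-confusable with $d(A,B)>0$, and use the prior $(\Pi_0+\Pi_1)/2$. If $z$ is the posterior probability of $A$, then $F$ and $F'$ lie in different sets with probability
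$$
\mathbb E[2z(1-z)]\ge\mathbb E\min(z,1-z)\ge3/8 .
$$
So $\mathsf T=d(\cdot,A)$ has $p_m(\mathsf T)\ge\frac38d(A,B)$, while its norm is at most $1+\operatorname{diam}(\mathscr D)$. The claim follows. ∎

**Lemma A.5 (Thinning all scales).** *There are universal constants $\delta\in(0,1)$ and $\Lambda\ge1$ with the following property. Let $\mu$ be uniform on $\{-1,1\}^M$. Let $V\subset\mathbb R^M$ be finite, and put $w=w(V)$, $R=\max_{v\in V}|v|$ and $f(\sigma)=\max_{v\in V}\langle\sigma,v\rangle$. Suppose that $w>\Lambda R$ and $\mathbb E_\mu f\ge3w/4$. Then there are distributions $\nu_0,\nu_1$ on $\{-1,1\}^M$ such that:*

1. *$\max_{v\in V}\langle\sigma'-\sigma,v\rangle\ge w/4$ for all $\sigma\in\operatorname{supp}\nu_0$ and $\sigma'\in\operatorname{supp}\nu_1$.*
2. *If $m=\lfloor\delta M\rfloor$ and $I_1,\dots,I_m$ are i.i.d. uniform indices independent of $\sigma$, then the laws of $(I_l,\sigma_{I_l})_{l\le m}$ under $\nu_0$ and $\nu_1$ are within total variation distance $1/4$.*

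*Proof.* With $L$ from (F2), fix an integer $h$ with $2^{1-h/2}L^2\le1/16$. Put $\delta=2^{-h-3}$ and $\Lambda=1088L$. Note that $N_j^{4\delta}=N_{j-h-1}$ and $N_j^{2\delta}=N_{j-h-2}$ for $j\ge h+2$.

*Step 1: the sampling channel.* For a function $u$ on the cube, let $Q(u)$ be the image of the measure $u\,d\mu$ under the sampling in part 2. Its density with respect to $Q(1)$ is $\mathbb E_\mu[u\mid\sigma_S]$, where $S=\{I_1,\dots,I_m\}$. Let $|u|_*$ be the $L^2$ norm of this density. It is a Hilbert seminorm, and $\|Q(u)\|_1\le|u|_*$.

A union bound gives $\mathbb P(U\subseteq S)\le(m/M)^{|U|}$. By (F3),
$$
|u|_*^2=\sum_U\mathbb P(U\subseteq S)\,\hat u(U)^2\le\|u\|_{1+\delta}^2 .
$$
In particular, $|\mathbf 1_E|_*^2\le\mu(E)^{2-2\delta}$ for every set $E$.

*Step 2: a random subtree.* Choose admissible partitions of $V$ with $\sum_j2^{j/2}\operatorname{diam}A_j(v)\le Lw$ for all $v$. Put $j_0=h+6$, and take $j_1\ge j_0$ such that $\mathcal A_{j_1}$ consists of singletons. Regard the cells of levels $0,\dots,j_1$ as the nodes of a tree, and write $A'$ for the parent of $A$.

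Let $v(\sigma)$ be a maximizer in the definition of $f(\sigma)$. Put $E_A=\{\sigma:v(\sigma)\in A\}$ and $\mu_A=\mu(E_A)$, and delete the nodes with $\mu_A=0$. For a node at level $j$, define
$$
q_A=1\quad(j<j_0),\qquad q_A=\min\{q_{A'},\,N_j^{4\delta}\mu_A\}\quad(j\ge j_0).
$$
Retain the root. Retain each child $A$ of a retained node independently with probability $q_A/q_{A'}$. The indicator $\xi_A$ that $A$ is retained then has mean $q_A$.

Let $V_0$ be the set of retained leaves, and put
$$
u(\sigma)=\mathbf 1\{v(\sigma)\in V_0\}/q_{A_{j_1}(v(\sigma))} .
$$
Then $\mathbb Eu(\sigma)=1$ for every $\sigma$.

*Step 3: the sample does not detect the thinning.* Telescoping along branches gives
$$
u-1=\sum_{j=j_0}^{j_1}\sum_{A\in\mathcal A_j}\Big(\frac{\xi_A}{q_A}-\frac{\xi_{A'}}{q_{A'}}\Big)\mathbf 1_{E_A}.
$$
The coefficient of $A$ has conditional mean zero given the coins of all other nodes. Hence the coefficients are uncorrelated. Its variance is $1/q_A-1/q_{A'}$, which is either zero or at most $1/(N_j^{4\delta}\mu_A)$.

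By concavity, $\sum_{A\in\mathcal A_j}\mu_A^{1-2\delta}\le N_j^{2\delta}$. Step 1 therefore yields
$$
\mathbb E|u-1|_*^2\le\sum_{j\ge j_0}N_j^{-4\delta}N_j^{2\delta}=\sum_{l\ge4}N_l^{-1}<10^{-4}. \tag{3}
$$

*Step 4: the retained set is narrow.* At level $j\ge j_0$, the expected number of retained nodes is at most $N_{j-h-1}$. By Markov's inequality, with probability at least $1-\sum_{l\ge5}N_l^{-1}>0.99$, each such level retains at most $N_{j-h-1}^2=N_{j-h}$ nodes.

On this event, suppose that $V_0\neq\emptyset$. Partition $V_0$ trivially at levels $l\le5$ and by $\mathcal A_{l+h}$ at levels $l\ge6$. This sequence is admissible, so $\gamma_2(V_0)\le34R+2^{-h/2}Lw$.

Put $f_0(\sigma)=\max_{v\in V_0}\langle\sigma,v\rangle$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Hence
$$
\mathbb E_\mu f_0\le2L\gamma_2(V_0)\le68LR+2^{1-h/2}L^2w\le w/8 . \tag{4}
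$$

*Step 5: the two priors.* By the Efron–Stein inequality, $f$ and $f_0$ have variance at most $2R^2$ under $\mu$. Chebyshev's inequality gives $\mu(f<w/2)\le32/\Lambda^2<0.01$. Together with (3), this shows that
$$
|u-1|_*+\int_{\{f<w/2\}}u\,d\mu
$$
has expectation at most $0.02$. Fix a realization in which it is at most $0.1$ and the event of Step 4 occurs.

Then $u_1=u\,\mathbf 1\{f\ge w/2\}$ satisfies $\|Q(u_1)-Q(1)\|_1\le0.1$. In particular $V_0\ne\emptyset$, so (4) holds. By Chebyshev's inequality, $u_0=\mathbf 1\{f_0\le w/4\}$ satisfies $\|Q(u_0)-Q(1)\|_1\le128/\Lambda^2<0.01$.

Let $\nu_i$ be $u_i\,d\mu$ normalized to mass one. Normalization at most doubles the two $L^1$ distances. The total variation distance in part 2 is therefore at most $0.11$.

For $\sigma'\in\operatorname{supp}\nu_1$, the vector $v=v(\sigma')$ lies in $V_0$ and has $\langle\sigma',v\rangle\ge w/2$. For $\sigma\in\operatorname{supp}\nu_0$, we have $\langle\sigma,v\rangle\le f_0(\sigma)\le w/4$. This proves part 1. ∎

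## B Proofs of results in Sections 3, 4 and 5

### B.1 Proof of Theorem 3.1

Fix an $\varepsilon$-net $\mathcal L_0$ with at most $2^{2^J}$ elements. By (F1), it suffices to find, for each prior with finite support $\Theta$, an $\mathcal L_0$-valued estimator whose error exceeds $5J\varepsilon$ with Bayes probability at most $1/4$.

Put $\eta=1/(32J)$ and divide the sample into $J+3$ blocks of size $\lceil32\log(1/\eta)\rceil m$. Since $\tau_m\le\varepsilon$, Lemma A.1 applies to any two subsets of $\Theta$ at distance greater than $\varepsilon$. They can be tested with errors at most $\eta$ from one block, and at most $\eta^3$ from three blocks.

For $j=0,\dots,J-1$, obtain $\mathcal L_{j+1}$ from $\mathcal L_j$ by Lemma A.3. Use block $j+1$ and the radius $(j+1)\varepsilon$, and take as prior the posterior given all earlier blocks and randomizations. Only finitely many tests occur, so the construction is measurable. With $R=(J+1)\varepsilon$,
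$$
\mathbb P\big(d(F,\mathcal L_J)>R\big)\le3\eta J=3/32 .
$$
By Jensen's inequality, $y_j=(\eta^2/4)\,\mathbb E|\mathcal L_j|$ satisfies $y_{j+1}\le\sqrt{y_j}$. Since $y_0\le2^{2^J}$, we get $y_J\le2$, that is, $\mathbb E|\mathcal L_J|\le8/\eta^2$.

Use the last three blocks for a tournament. For each pair $v,v'\in\mathcal L_J$ with $d(v,v')>2R+\varepsilon$, test the elements of $\Theta$ within $R$ of $v$ against those within $R$ of $v'$, with errors at most $\eta^3$. Output a candidate that loses no test. If there is none, output any element of $\mathcal L_0$.

Suppose that $F$ is within $R$ of some $v\in\mathcal L_J$. Given $F$ and the first $J$ rounds, $v$ loses a test with probability at most $|\mathcal L_J|\eta^3$. If $v$ loses none, every undefeated candidate is within $2R+\varepsilon$ of $v$. The error is then at most $3R+\varepsilon=(3J+4)\varepsilon\le5J\varepsilon$.

The total probability of failure is at most $3/32+8\eta\le7/32$. ∎

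### B.2 Proofs of results in Section 4

**Proof of Theorem 4.1.** Theorem 3.1 gives $\tau_m>\varepsilon$. Hence there are $m$-confusable sets with $d(A,B)>\varepsilon$. The target $C\,d(\cdot,A)$ vanishes on $A$ and exceeds $C\varepsilon$ on $B$. Apply Lemma A.2. ∎

**Proof of Theorem 4.2.** Rescale so that $Ca=1$.

*Construction of the estimates.* We intersect confidence intervals, as in Devroye et al. (2016). For each $l\le k$, form $l$ groups of $\lfloor k/l\rfloor$ observations. By (1), each group yields a value $\mathsf T(\tilde F)$ within $4(l/k)^\alpha$ of $\mathsf T(F)$ with probability at least $3/4$. Let $I_l$ be the closed interval of this radius around a median of the $l$ values. By Hoeffding's inequality, $\mathbb P(\mathsf T(F)\notin I_l)\le e^{-l/8}$.

Take the smallest $l$ for which $I_l\cap\dots\cap I_k\ne\emptyset$. Let $\hat{\mathsf T}_k$ be the midpoint of this intersection, projected onto $[\inf\mathsf T,\sup\mathsf T]$. If $\mathsf T(F)$ belongs to $I_l,\dots,I_k$ for some $l$, then the midpoint belongs to $I_l$. Therefore
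$$
\mathbb P\big(|\hat{\mathsf T}_k-\mathsf T(F)|>8(l/k)^\alpha\big)\le\sum_{j\ge l}e^{-j/8}\le9e^{-l/8}.
$$
This also holds for $l>k$, because the error never exceeds $1$. Integration gives (2).

*Regret decomposition.* If $n\le K$, the regret is at most $n\le K^\alpha n^{1-\alpha}$. So let $m=n/K>1$. Below, $k$ runs over powers of two, and $\lesssim$ hides constants depending only on $\alpha$. Choose $q$ with $\alpha q>1$ and $\beta(q-1)>\alpha q$.

Let $i^*$ be a best treatment, and put
$$
D_{i,k}=|\hat{\mathsf T}_{i,k}-\mathsf T(F^i)|,\qquad Z=\sup_k(D_{i^*,k}-b_k)^+ .
$$
If treatment $i$ is assigned at a time $t>K$, comparing its index with that of $i^*$ bounds the loss by $Z+D_{i,k_i}+b_{k_i}$. We sum these three terms separately.

First, (2) and the inequality $(x-b)^+\le x^qb^{1-q}$ give
$$
\mathbb EZ\lesssim\sum_{k\le m}m^{-\alpha}(k/m)^{\beta(q-1)-\alpha q}+\sum_{k>m}k^{-\alpha}\lesssim m^{-\alpha}.
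$$

Second, each pair $(i,k)$ is used for at most $k$ assignments. The terms $D_{i,k_i}$ thus have expected sum at most
$$
nm^{-\alpha}+\sum_i\sum_kk\,\mathbb E(D_{i,k}-m^{-\alpha})^+
\lesssim nm^{-\alpha}+K\sum_{k\le m}k^{1-\alpha}+K\sum_{k>m}k^{1-\alpha q}m^{\alpha(q-1)}
\lesssim nm^{-\alpha}.
$$

Third, the bonuses sum to at most
$$
m^{\beta-\alpha}\sum_i\sum_{j=1}^{S_i}(j/2)^{-\beta}\lesssim m^{\beta-\alpha}\sum_iS_i^{1-\beta}\le Km^{1-\alpha},
$$
by concavity. The first $K$ rounds cost at most $K$. The total is $\lesssim nm^{-\alpha}=K^\alpha n^{1-\alpha}$. ∎

**Proof of Corollary 4.3.** The upper bound is Theorem 4.2. For the lower bound, take $a_1\in(0,1]$ with $\rho_k\ge a_1k^{-\alpha}$ for all $k$. Let $m=\lceil3n/(2K)\rceil$, so that $2\le m\le3n/K$. Set
$$
J=\lceil c_1\log m\rceil,\qquad\varepsilon=\frac{a_1(\ell(J)m)^{-\alpha}}{10J}.
$$
By Assumption 2.3, $\log_2N(\varepsilon)$ is bounded by a fixed polynomial in $m$ and $J$. It is therefore at most $2^J$ for all $m\ge2$ if $c_1$ is large enough. Also $\rho_{\ell(J)m}\ge10J\varepsilon$, so Theorem 4.1 applies. Since $\alpha<1$, we have $J\,\ell(J)^\alpha=O(\log^2m)$, which gives the claim. ∎

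**Proof of Theorem 4.4.** Suppose that the targets with regret $O(n^{1-\alpha})$ form a non-meagre set. By Lemma A.4, $\tau_m\le am^{-\alpha}$ for some $a$. Apply Theorem 3.1 with $\varepsilon=am^{-\alpha}$ and $J_m=\lceil c_1\log m\rceil$, as Assumption 2.3 permits for large $c_1$. This gives
$$
\rho_{\ell(J_m)m}\le5aJ_m\,m^{-\alpha}.
$$
For large $M$, the largest $m$ with $\ell(J_m)m\le M$ is of order $M/(\log M\log\log M)$. Since $\rho_M$ is non-increasing in $M$,
$$
\rho_M=O\big(M^{-\alpha}(\log M)^{1+\alpha}(\log\log M)^\alpha\big)=O(M^{-\alpha}\log^2M),
$$
a contradiction. ∎

### B.3 Proof of Theorem 5.1

Subtracting constants changes neither $d$ nor $\Gamma$, so assume that $\int_0^1g=0$ for all $g\in\mathcal G$. Then $g\mapsto\int g\,d\mathbb B$ is isonormal on $\mathcal G$.

**Part 1.** We may assume $\Gamma>0$. Take a finitely supported prior. Let $f$ and $f'$ be the densities of $F$ and of a replica given $m$ observations. The process $Z_g=\int g(f-f')$ is centred and linear in $g\in L^2$.

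For $g\ne0$ and $u>0$, put $b=\|g\|_2\sqrt{sm/u}$ and $g_b=g\,\mathbf 1\{|g|\le b\}$. Since $|f-f'|\le s$,
$$
|Z_{g-g_b}|\le s\|g\|_2^2/b=\|g\|_2\sqrt{su/m}.
$$
Under any distribution in $\mathscr D$, the function $g_b$ has variance at most $s\|g\|_2^2$. By Bernstein's inequality, its sample mean is within $(\sqrt2+2/3)\|g\|_2\sqrt{su/m}$ of $\int g_bf$, except with probability $2e^{-u}$. The same holds with $f'$ in place of $f$, because $(F',X)$ and $(F,X)$ have the same law. Hence
$$
\mathbb P\big(|Z_g|>6\|g\|_2\sqrt{su/m}\big)\le4e^{-u}.
$$
By linearity and (F2), $\mathbb E\,d(F,F')=\mathbb E\sup_{g\in\mathcal G}Z_g$ is at most a universal multiple of $\Gamma\sqrt{s/m}$.

Sudakov's minoration shows that $\mathcal G$ is totally bounded in $L^2$. The densities are bounded in $L^2$, so $(\mathscr D,d)$ is totally bounded as well. Round $F'$ to a fixed finite net of mesh $\Gamma\sqrt{s/m}$. By (F1) and Markov's inequality, $\rho_m$ is at most a universal multiple of $\Gamma\sqrt{s/m}$.

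Moreover, $\sup_g\|g\|_2\le\sqrt{\pi/2}\,\Gamma$, and any two densities in the model are within $\sqrt{2s}$ in $L^2$. So $\operatorname{diam}(\mathscr D)\le\sqrt{\pi s}\,\Gamma$. Theorem 4.2 with $\alpha=1/2$ proves part 1.

**Parts 2 and 3.** It suffices to show that, for a universal $c_0>0$ and every $\Gamma_0\in(0,\Gamma)$,
$$
\tau_m\ge c_0\lambda\Gamma_0/\sqrt m\quad\text{for all sufficiently large }m. \tag{5}
$$
Part 2 then follows from Lemma A.2 applied to $C\,d(\cdot,A)$. If $\Gamma=\infty$, then (5) gives $\sqrt m\,\tau_m\to\infty$, and part 3 follows from Lemma A.4.

Divide $[0,1)$ into $q$ equal half-open intervals, and let $\bar g$ be the step function of averages of $g$ over them. As $q\to\infty$, $\bar g\to g$ in $L^2$. We can therefore fix a finite $\mathcal G_1\subseteq\mathcal G$ and a $q$ such that
$$
\Gamma_1:=\mathbb E\max_{g\in\mathcal G_1}\int\bar g\,d\mathbb B>\Gamma_0 .
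$$
Put $\varsigma=\max_{g\in\mathcal G_1}\|\bar g\|_2$, and take $\delta,\Lambda$ from Lemma A.5.

*Case 1: $\Gamma_1\le\Lambda\varsigma$.* Choose $g$ with $\|\bar g\|_2=\varsigma$. For large $m$, the densities $1$ and $1+\bar g/(4\varsigma\sqrt m)$ belong to the model. The $\chi^2$-divergence of the second from the first is $1/(16m)$. By Pinsker's inequality, their $m$-fold products are within total variation distance $\sqrt{1/32}<1/4$. Their distance in $d$ is at least $\varsigma/(4\sqrt m)\ge\Gamma_0/(4\Lambda\sqrt m)$. Since $\lambda\le1$, this gives (5).

*Case 2: $\Gamma_1>\Lambda\varsigma$.* Let $M$ be the smallest multiple of $q$ with $M\ge m/\delta$. List the $q$ intervals as $E_1,\dots,E_M$, repeating each $M/q$ times. Let $v_i(g)$ be the value of $\bar g$ on $E_i$, and put $V=\{v(g):g\in\mathcal G_1\}$.

Since $\langle v(g),v(g')\rangle=M\int\bar g\,\bar g'$, we have $w(V)=\sqrt M\,\Gamma_1$ and $\max_{v\in V}|v|=\sqrt M\,\varsigma$. The central limit theorem and boundedness of second moments give
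$$
M^{-1/2}\,\mathbb E_\mu\max_{v\in V}\langle\sigma,v\rangle\to\Gamma_1 .
$$
Thus Lemma A.5 applies for all large $m$.

Put $h_i^{+1}=q\,\mathbf 1_{E_i}$ and $h_i^{-1}=1$, and define
$$
f_\sigma=1-\lambda+\frac\lambda M\sum_{i=1}^Mh_i^{\sigma_i}.
$$
This is a right-continuous step density with values in $[1-\lambda,1+\lambda]$. Its cdf $F_\sigma$ therefore lies in $\mathscr D$.

A draw from $f_\sigma$ can be generated from $(I,\sigma_I)$, with $I$ uniform, by a kernel that does not depend on $\sigma$. By part 2 of Lemma A.5, the sets
$$
A=\{F_\sigma:\sigma\in\operatorname{supp}\nu_0\},\qquad B=\{F_\sigma:\sigma\in\operatorname{supp}\nu_1\}
$$
are $m$-confusable.

Finally, $\int g(f_{\sigma'}-f_\sigma)=\lambda\langle\sigma'-\sigma,v(g)\rangle/(2M)$. Part 1 of the lemma thus yields
$$
d(A,B)\ge\frac{\lambda\Gamma_1}{8\sqrt M}.
$$
For large $m$ we have $M\le2m/\delta$, which proves (5). ∎
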